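# The Label Complexity of Efficient Semi-supervised Learning of Disjunctions under Noise

Claude

*Autonomous unpublished manuscript*

## 1. Setting and Main Result

We determine how many noisy labels a polynomial-time algorithm needs to learn a two-sided disjunction, in terms of the number of compatible hypotheses. Our upper bound improves Theorem 5 of Balcan, Berlind, Ehrlich and Liang (2013), and we prove a matching lower bound under the planted clique conjecture.

Examples are subsets of a set $V$ of $n\ge2$ variables. A *two-sided disjunction* is a pair $h=(h_+,h_-)$ of disjoint subsets of $V$, its positive and negative *indicators*. It predicts $+1$ on $x$ if $x$ meets $h_+$, and $-1$ otherwise. It is *compatible* with $x$ if $x$ meets exactly one of $h_+,h_-$.

Let $C_{D,\chi}(\eta)$ be the set of two-sided disjunctions that are incompatible with $x\sim D$ with probability at most $\eta$. Let $C_{U,\chi}(0)$ be the set of those compatible with every example of a sample $U$. With logarithms in base 2, put
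$$H(\eta)=\log|C_{D,\chi}(\eta)|,\qquad H_U=\log|C_{U,\chi}(0)|.$$

The target $h^*$ lies in $C_{D,\chi}(0)$. We write $I$ for its set of indicators, $K=V\setminus I$, and $k=|K|$. Examples are therefore nonempty, so $(V,\emptyset)$ and $(\emptyset,V)$ are compatible and $H(\eta),H_U\ge1$.

The learner receives a set $U$ of $m_u$ unlabeled examples and a set $L$ of $m_l$ labeled examples, all drawn independently from $D$. Each label $\ell(x)$ is $h^*(x)$, flipped independently with an unknown probability $\alpha(x)\le\alpha<1/2$. The bound $\alpha$ is known. This is *bounded (Massart) noise*, and random classification noise is the case $\alpha(x)\equiv\alpha$. Put
$$\gamma=1-2\alpha,\qquad \gamma(x)=1-2\alpha(x),\qquad d(h,h^*)=\Pr[h(x)\ne h^*(x)].$$
The error $\mathsf{err}_D(h)=\Pr[h(x)\ne\ell(x)]$ satisfies
$$\gamma\, d(h,h^*)\le \mathsf{err}_D(h)-\mathsf{err}_D(h^*)=\mathbb E\big[\gamma(x)\mathbf 1\{h(x)\ne h^*(x)\}\big]\le d(h,h^*).\tag{1}$$
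In particular, $d(h,h^*)\le\epsilon$ implies $\mathsf{err}_D(h)\le\alpha+\epsilon$.

The compatibility model is due to Balcan and Blum (2010), and its computational questions were raised by Blum and Balcan (2007). If running time is ignored, empirical risk minimization over the compatible hypotheses needs
$$O\Big(\frac{H(\eta)+\log(1/\delta)}{\epsilon\gamma^2}\Big)\tag{2}$$
labels. The tolerance $\eta$ can be made as small as desired by drawing more unlabeled data.

The best published polynomial-time bound we know of for general $k$ is Theorem 5 of Balcan et al. (2013). It assumes random classification noise and uses $m_u=O(\frac{n^2}{\epsilon}\log\frac n\delta)$ and
$$m_l=O\Big(\frac{k+H(\epsilon)}{\gamma^2}\Big[\frac1{\epsilon_0}+\frac{k^3}{\epsilon^3}+\frac{H(\epsilon)}{\epsilon}\Big]\log^2\frac n\delta\Big).\tag{3}$$
Here $\epsilon_0$, the least probability with which a non-indicator appears, can be arbitrarily small. Their Theorem 7 uses $O(\gamma^{-2}[1/\epsilon_0+H(\epsilon)/\epsilon^2]\log^2\frac n\delta)$ labels, but is guaranteed to be efficient only for $k=O(\log n)$. For bounded noise, the supervised algorithm of Diakonikolas et al. (2019) reaches error $\alpha+\epsilon$ with $\mathrm{poly}(n,1/\epsilon)$ labels, but need not approach the error of $h^*$.

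**Theorem 1.** *Let $0<\eta\le\epsilon\le1/2$ and $0<\delta\le1/4$. There is a polynomial-time algorithm that, for every $D$, every target and every bounded noise function, uses*
$$m_u=O\Big(\frac{n+\log(1/\delta)}{\eta}\Big),\qquad m_l=O\Big(\frac{H(\eta)}{\epsilon\gamma^2}\cdot\min\Big\{\frac\epsilon\eta,\ \log n\Big\}\cdot\log\frac1\delta\Big)$$
*and, with probability at least $1-\delta$, outputs a classifier $h$ with $d(h,h^*)\le\epsilon$.*

At $\eta=\epsilon$, this replaces (3) by
$$m_l=O\Big(\frac{\log|C_{D,\chi}(\epsilon)|}{\epsilon(1-2\alpha)^2}\log\frac1\delta\Big),$$
under more general noise and with less unlabeled data. The bound has no separate dependence on $\epsilon_0$, $k$ or $n$. For constant $\delta$ it is optimal among all algorithms (Proposition 1).

For smaller $\eta$, the bound exceeds (2) by the factor $\min\{\epsilon/\eta,\log n\}$. Theorem 2 shows that, under the planted clique conjecture, polynomial-time algorithms must pay this factor in the worst case, throughout the range of $\epsilon/\eta$. Theorem 3 also covers noise rates that approach $1/2$.

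As in Theorem 5 of Balcan et al., the output can be evaluated efficiently but need not be a two-sided disjunction. We do not claim that the dependence on $\delta$ is optimal.

## 2. Bounding the Structure of the Target by $\log|C_{D,\chi}|$

The lemmas of this section show what a small number of compatible hypotheses implies about the target. Let $G=G_{\rm com}(U)$ be the *commonality graph* on $V$, in which two variables are adjacent if some example of $U$ contains both. Adjacent indicators have the same sign. Let $T$ be the number of components of $G\setminus K$.

**Lemma 1.**

1. *If no example of $U$ is a subset of $S\subseteq V$, then $|S|\le H_U$. In particular, $k\le H_U$.*
2. *$T\le H_U$.*
3. *If $m_u\ge(n\ln3+\ln\frac2\delta)/\eta$, then $C_{U,\chi}(0)\subseteq C_{D,\chi}(\eta)$ with probability at least $1-\delta/2$.*

*Proof.* For part 1, $(V\setminus S',\emptyset)$ is compatible with $U$ for every $S'\subseteq S$. Part 2 is an observation of Balcan et al.: every assignment of signs to the components of $G\setminus K$ is compatible with $U$. For part 3, each of the at most $3^n$ hypotheses outside $C_{D,\chi}(\eta)$ is compatible with $U$ with probability at most $e^{-\eta m_u}$. □

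The next lemma says that few indicators are rare. For each $x$ in the support of $D$, fix an indicator $\iota(x)\in x$, and let $p_v=\Pr[\iota(x)=v]$. Thus $\sum_{v\in I}p_v=1$.

**Lemma 2.** *Let $H=H(\epsilon)$ and suppose $2^H\ge1/\epsilon$. For every $b\ge4H/\epsilon$,*
$$\sum_{v\in I}e^{-bp_v}\le20H.$$

*Proof.* Let $s=\lfloor H\rfloor+1$, so that $H<s\le2H$ and $b\ge2s/\epsilon$. The hypothesis $(V\setminus S,\emptyset)$ is incompatible with $x$ only if $x\subseteq S$, which forces $\iota(x)\in S$. Hence fewer than $2^s$ sets $S\subseteq I$ have $\sum_{v\in S}p_v\le\epsilon$.

For an integer $1\le t\le s$, let $N_t$ be the number of indicators with $p_v\le t\epsilon/s$, and let $j=\lfloor s/t\rfloor\ge s/(2t)$. Any $j$ of these indicators have total mass at most $\epsilon$. If $N_t\ge j$, then
$$(N_t/j)^j\le\binom{N_t}{j}<2^s,$$
so $N_t\le j2^{s/j}\le s4^t$. The last bound also holds if $N_t<j$.

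Group the indicators with $p_v\le\epsilon$ by the least $t\ge1$ such that $p_v\le t\epsilon/s$. Fewer than $1/\epsilon\le2^s$ indicators have $p_v>\epsilon$. Therefore
$$\sum_{v\in I}e^{-bp_v}\le\sum_{t=1}^s s4^te^{-2(t-1)}+2^se^{-2s}\le\frac{4s}{1-4/e^2}+1\le10s\le20H.\qquad\square$$

The last lemma uses only exact compatibility. Its path cover is the undirected case of the theorem of Gallai and Milgram (1960).

**Lemma 3.** *From $U$ one can compute in polynomial time a family $\mathcal F$ of at most $n^2$ subsets of $V$ with the following property. The set $I$ is a union of at most $3H_U$ members of $\mathcal F$, each consisting of indicators of a single sign.*

*Proof.* **Building the Family:** Call $v$ an *anchor* if $\{v\}\in U$. Every anchor is an indicator. Call the components of the subgraph induced by the anchors *blocks*.

Partition the non-anchors into paths of $G$ greedily. Start at an unused non-anchor, extend the path until its last vertex has no unused non-anchor neighbor, and repeat. A *segment* is a nonempty set of consecutive vertices on one path. For a segment $P$, let $\bar P$ be the union of $P$ and all blocks adjacent to it. The family $\mathcal F$ consists of all sets $\bar P$ and all blocks. With $n'$ non-anchors, its size is at most $n'(n'+1)/2+n-n'\le n^2$.

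**Bounding the Number of Paths:** The last vertices of the paths are pairwise nonadjacent, because the last vertex of a later path was unused when an earlier path stopped. An example of $U$ contained in this set would thus be a singleton, which is impossible for non-anchors. By Lemma 1, there are at most $H_U$ paths.

**Covering the Indicators:** Deleting $K$ splits the paths into at most $H_U+k$ segments. For each such segment $P$, the set $\bar P$ is connected and avoids $K$, so it has a single sign. An indicator outside all these sets lies in a block whose neighbors all belong to $K$. Such a block is a component of $G\setminus K$, so there are at most $T$ of them. In total we use at most $H_U+k+T\le3H_U$ sets. □

## 3. Using Fewer Noisy Labels is Planted-Clique-hard

We first record an unconditional lower bound. The argument is standard (Simon, 1996; Massart and Nédélec, 2006).

**Proposition 1.** *Let $q\ge1$, $\epsilon\le1/8$ and $\gamma\le1/2$. There is a distribution with $H(\eta)=O(q)$ for all $\eta$ on which the following holds. Under random classification noise, every learner using at most $q/(192\epsilon\gamma^2)$ labels has $d(h,h^*)>\epsilon$ with probability greater than $1/4$ for some target.*

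*Proof.* Use $q+1$ variables. Give mass $8\epsilon/q$ to each of $q$ singletons and the remaining mass to the last singleton. Choose the signs uniformly at random. Changing one of the first $q$ signs changes the law of the sample by Kullback–Leibler divergence
$$m_l\,\frac{8\epsilon}{q}\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{24m_l\epsilon\gamma^2}{q}\le\frac18.$$
By Pinsker's inequality, each of these singletons is misclassified with probability at least $3/8$. Their misclassified mass has mean at least $3\epsilon$ and never exceeds $8\epsilon$. It therefore exceeds $\epsilon$ with probability at least $2/7$. □

For the computational bound we use the following case of the planted clique conjecture (see Brennan and Bresler, 2020), stated for the complement graph.

**Conjecture (planted clique).** *Every randomized polynomial-time test has advantage $o(1)$ in distinguishing $G(k^3,1/2)$ from the same random graph with a uniformly random set of $k$ vertices made independent.*

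The idea is to hide the non-indicators as a planted independent set. A few noisy labels per vertex give only weak hints about this set, and such hints can be simulated without knowing it. Berthet and Rigollet (2013) used planted clique to prove sample-size lower bounds, and our simulation of labels is in the spirit of the rejection kernels of Brennan et al. (2018).

**Theorem 2.** *Assume the conjecture. There is an absolute constant $c>0$ for which the following holds. Let $n=2k^5$. Let $\eta\le\epsilon\le n^{-2}$ and $\gamma\le1/2$ be efficiently computable functions of $k$, each at least $1/\mathrm{poly}(k)$. For every polynomial-time learner and all large $k$, there are a distribution $D$ and a target with $k$ non-indicators such that:*

1. *$H(\eta)\min\{\epsilon/\eta,\log n\}=O(k\log n)$.*
2. *Given $m=\lfloor ck\log n/(\epsilon\gamma^2)\rfloor$ labels with random classification noise, and a full description of $D$, the learner has $d(h,h^*)>\epsilon$ with probability greater than $1/4$.*

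*Thus polynomial-time learning requires $\Omega\big(\frac{H(\eta)}{\epsilon\gamma^2}\min\{\frac\epsilon\eta,\log n\}\big)$ labels in the worst case.*

*Proof.* **The Instance:** Let $\Gamma$ be a graph on $M=k^5$ vertices with an independent set $K_0$ of size $k$. Each vertex $v$ has two variables $a_v,b_v$ and two *vertex examples*, $\{a_v\}$ and $\{a_v,b_v\}$. Every vertex example has probability $4\epsilon/k$, for a total of $8\epsilon M/k\le1/2$. The remaining probability is spread uniformly over the *edge examples* $\{b_u,b_v\}$ with $uv\in E(\Gamma)$. Each of these has probability at least $M^{-2}>\epsilon$. Note that $D$ depends on $\Gamma$ but not on $K_0$.

For $v\in K_0$, the target makes $b_v$ a non-indicator and $a_v$ a negative indicator. All other variables are positive indicators. The target is fully compatible because $K_0$ is independent. The negative examples are exactly the vertex examples of $K_0$.

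**Counting Compatible Hypotheses:** Let $s=\lceil3\log M\rceil$. Call $(\Gamma,K_0)$ *typical* if every independent set has at most $s$ vertices outside $K_0$, and every two vertices have more than $k+s$ common neighbors. A graph $G(M,1/2)$ with $K_0$ planted is typical with probability $1-o(1)$. The first property fails with probability at most $M^s2^{-\binom s2}=o(1)$, and the second follows from Chernoff and union bounds.

Fix a typical instance and $h\in C_{D,\chi}(\eta)$. Then $h$ is compatible with every edge example. So the set $S$ of vertices $v$ for which $b_v$ is a non-indicator of $h$ is independent. There are at most $2^k(M+1)^s$ choices of $S$, and $|S|\le k+s$. Since $\Gamma\setminus S$ is connected, all other $b_v$ share one sign.

Call $v$ *spoiled* if $h$ is incompatible with one of its vertex examples. At most $j=\lfloor\eta k/(4\epsilon)\rfloor$ vertices are spoiled. If $v$ is neither spoiled nor in $S$, then $a_v$ is an indicator with the sign of $b_v$. Hence
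$$|C_{D,\chi}(\eta)|\le2^{k+1}(M+1)^{s+j}\,3^{k+s+j}.$$
Thus $H(\eta)=O(k+k(\eta/\epsilon)\log n)$, and part 1 holds for every typical instance.

**Simulating the Labels:** Let $r=\lfloor\ln k/(12\gamma^2)\rfloor$. For large $k$ we have $r\ge\ln k/(16\gamma^2)\ge\frac14\ln k$. Let $P_+$ and $P_-$ be the laws of a string of $r$ independent noisy labels of a positive and a negative example, respectively. Their likelihood ratio $\Lambda=P_-/P_+$ satisfies
$$\mathbb E_{P_-}\Lambda=\Big(\frac{1+3\gamma^2}{1-\gamma^2}\Big)^r\le e^{6\gamma^2r}\le\sqrt k.$$
Let $P'$ be $P_-$ conditioned on $\Lambda\le k^2/4$. By Markov's inequality, the discarded mass is at most $4k^{-3/2}\le1/2$. With $\rho=2/k^2$ we therefore have $\rho P'\le P_+$ pointwise, so
$$Q=\frac{P_+-\rho P'}{1-\rho}$$
is a probability distribution. Under $P'$ and $Q$, the probability of a string depends only on its number of negative symbols. Both can thus be sampled in polynomial time, up to exponentially small error.

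**The Reduction:** Suppose that, for infinitely many $k$, the learner succeeds with probability at least $3/4$ on every typical instance. Given a graph $\Gamma_0$ on $N=k^3$ vertices, run the following test.

1. Draw $Z\sim\mathrm{Bin}(M-k,\rho)$, and reject if $Z<N-k$.
2. Form $\Gamma$ by adding $M-N$ vertices and making each new pair an edge independently with probability $1/2$. Mark the $N$ original vertices and $Z-(N-k)$ of the new ones. Permute the vertex names uniformly at random.
3. Independently give each marked vertex a string from $P'$ and each unmarked vertex a string from $Q$.
4. Draw $m$ examples from $D$. Give each edge example a fresh noisy positive label. Give each vertex example of $v$ the next unused symbol of the string of $v$, and reject if none is left.
5. Run the learner, within its time bound, to obtain $h$. Let $\hat S$ be the set of original vertices with $h(\{a_v\})=-1$. Delete from $\hat S$ the endpoints of a maximal matching of $\Gamma_0[\hat S]$. Accept if at least $3k/4$ vertices remain.

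The vertices remaining in step 5 are independent in $\Gamma_0$. So the test accepts $G(N,1/2)$ with probability $o(1)$.

**The Planted Case:** Suppose $\Gamma_0$ has a planted set $K_0$. Since $\mathbb EZ=(2-o(1))N$, step 1 rejects with probability $o(1)$.

Consider an ideal experiment that plants a uniformly random $K_0$ in $G(M,1/2)$, marks $K_0$, and marks each other vertex independently with probability $\rho$. Given any value $Z\ge N-k$ for the number of marks outside $K_0$, this experiment and step 2 produce the same law of $\Gamma$, $K_0$ and the marks. The two experiments are therefore within $o(1)$ in total variation.

Apply step 3 in the ideal experiment and condition on $(\Gamma,K_0)$. The strings are then independent. Those outside $K_0$ have law $\rho P'+(1-\rho)Q=P_+$. Those in $K_0$ are jointly within total variation $4k^{-1/2}$ of independent strings from $P_-$.

The number of symbols requested from a given vertex is $\mathrm{Bin}(m,8\epsilon/k)$. For a small enough absolute constant $c$, its mean $\mu$ is at most $e^{-25}r$. It reaches $r$ with probability at most $(e\mu/r)^r\le e^{-24r}\le k^{-6}$. By a union bound, no string runs out except with probability $1/k$.

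Up to total variation $o(1)$, the learner thus receives a correctly distributed sample from a random typical instance. With probability at least $3/4-o(1)$ it returns $h$ with $d(h,h^*)\le\epsilon$. Each $\{a_v\}$ has mass $4\epsilon/k$, so in this event
$$|K_0\setminus\hat S|+|\hat S\setminus K_0|\le k/4.$$
Every edge of the matching has an endpoint outside $K_0$, so the matching removes at most $|\hat S\setminus K_0|$ vertices of $K_0$. At least $3k/4$ vertices remain, and the test accepts. Its advantage is at least $3/4-o(1)$ for infinitely many $k$, contradicting the conjecture. □

Noise is essential to this gap. Without it, memorizing the variables $a_v$ seen in negative examples learns the same instances from $O(k/\epsilon)$ labels.

## 4. Bounded Noise

We now prove Theorem 1. The algorithm of Balcan et al. identifies non-indicators one at a time by statistical tests, which accounts for the terms $1/\epsilon_0$ and $k^3/\epsilon^3$ in (3). We instead keep weights on simple rules and charge errors to the weight gained by correct rules.

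Section 4.1 analyzes this update. Sections 4.2 and 4.3 apply it to two sets of rules, one for each term of the minimum in Theorem 1, and Section 4.4 combines them. Throughout, $\mathrm{sign}(0)=+1$.

### 4.1. Aggregating Rules

A *rule* is a pair $(F,\sigma)$ with $F\subseteq V$ and $\sigma\in\{-1,1\}$. It *fires* on $x$ if $x\cap F\ne\emptyset$. It is *sound* if every variable of $F$ is an indicator of sign $\sigma$. A sound rule agrees with $h^*$ whenever it fires.

Rules are specialists in the sense of Blum (1997) and Freund et al. (1997), and the comparison with a set of specialists below follows the latter paper. The update is the Prod update of Cesa-Bianchi et al. (2007), in the form given by Gaillard et al. (2014).

**Subroutine 1** Aggregate

```
Input: rules (F_i, σ_i), weights w_i > 0, rate 0 < λ ≤ 1/2,
       labeled examples (x_1, ℓ_1), ..., (x_m, ℓ_m)
for t = 1 to m do
    Let f_t(x) be the mean of σ_i, under the current weights,
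        over the rules that fire on x (0 if none fires)
    for each rule i that fires on x_t do
        Set w_i = w_i · (1 + λ ℓ_t (σ_i − f_t(x_t)) / 2)
Output: h(x) = sign(f_1(x) + ... + f_m(x))
```

**Lemma 4.** *Assume only that $\gamma(x)\ge0$ for all $x$. Fix rules and initial weights $w_i^0$. Let $J$ be a set of sound rules, let $X_J$ be the set of examples on which some rule of $J$ fires, and put*
$$B=\sum_i w_i^0-|J|+\sum_{i\in J}\ln\frac1{w_i^0}.$$
*Then, in expectation over the sample and an independent $x\sim D$,*
$$\mathbb E\big[\gamma(x)\mathbf 1\{h(x)\ne h^*(x),\ x\in X_J\}\big]\le\frac{4B}{\lambda m}+4\lambda|J|\Pr[\gamma(x)<2\lambda].$$

*Proof.* **Bounding the Total Gain:** The weights stay positive. Their sum never changes, since $\sum w_i(\sigma_i-f_t(x_t))=0$ over the firing rules. Using $\ln w\le w-1$, the final weights satisfy
$$\sum_{i\in J}\ln\frac{w_i}{w_i^0}\le B.\tag{4}$$

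**Gain per Round:** Let $q_t(x)=(1-h^*(x)f_t(x))/2\in[0,1]$. A sound rule that fires on $x_t$ has its weight multiplied by $1+\lambda\xi_tq_t(x_t)$, where $\xi_t=\ell_th^*(x_t)$. Given the past and $x_t$, the mean of $\xi_t$ is $\gamma(x_t)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the rule's expected gain in log-weight is at least
$$\lambda q_t(x_t)\gamma(x_t)-\lambda^2q_t(x_t)^2\ \ge\ \frac\lambda2q_t(x_t)\gamma(x_t)-\lambda^2\mathbf 1\{\gamma(x_t)<2\lambda\}.$$
The first term on the right is nonnegative. Between one and $|J|$ rules of $J$ fire on an example in $X_J$, and none fires elsewhere. Summing over rules and rounds and applying (4) gives
$$\frac\lambda2\sum_{t=1}^m\mathbb E\big[q_t(x)\gamma(x)\mathbf 1\{x\in X_J\}\big]\le B+\lambda^2m|J|\Pr[\gamma(x)<2\lambda].$$
Here we replaced $x_t$ by $x$, which is valid because $q_t$ depends only on earlier examples.

**Generalization Error:** If $h(x)\ne h^*(x)$, then $\sum_tq_t(x)\ge m/2$. Hence $\mathbf 1\{h(x)\ne h^*(x)\}\le\frac2m\sum_tq_t(x)$, and the lemma follows. □

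Polynomial precision suffices. With $N$ rules, round each updated weight down with relative error at most $1/(2mN)$. The total weight cannot increase, and the total loss in log-weight is at most 1. This replaces $B$ by $B+1$ and affects only the constants below.

### 4.2. Semi-supervised Learning at Any Tolerance

The first algorithm aggregates the sets of Lemma 3, each with both signs. Segments of a path were used as specialists for graph labeling by Herbster and Robinson (2019). Lemma 3 is what ties their number to compatibility here.

**Algorithm 2** Learning from a Path Cover

```
Input: data sets U and L, rate λ
Compute the family of Lemma 3 from U
Create the rules (F, +1) and (F, −1) for each set F in the family
Give the rules equal weights summing to 1
Output: Aggregate(rules, weights, λ, L)
```

**Theorem 3.** *Assume only that $\gamma(x)\ge0$. For every unlabeled sample $U$, Algorithm 2 with $m$ labels runs in polynomial time and satisfies*
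$$\mathbb E[\mathsf{err}_D(h)]-\mathsf{err}_D(h^*)\le12H_U\Big(\frac{\ln(2n^2)}{\lambda m}+\lambda\Pr[\gamma(x)<2\lambda]\Big).$$
*In particular, under bounded noise and with $\lambda=\gamma/2$,*
$$\mathbb E[d(h,h^*)]\le\frac{24H_U\ln(2n^2)}{\gamma^2m}.$$

*Proof.* **Generalization Error:** Lemma 3 provides a set $J$ of sound rules that covers $I$, with $1\le|J|\le3H_U$. Every example contains an indicator, so $X_J$ has probability one. There are at most $2n^2$ rules, so
$$B\le1-|J|+|J|\ln(2n^2)\le3H_U\ln(2n^2).$$
Lemma 4 and (1) give the first bound. For $\lambda=\gamma/2$ the probability term vanishes, and (1) gives the second.

**Running Time:** The family is built in polynomial time, and each round handles at most $2n^2$ rules. Storing the $m$ weight vectors lets us evaluate $h$ in polynomial time. □

The first bound also covers the noise condition of Tsybakov (2004). Suppose $\Pr[\gamma(x)<t]\le At^\beta$ for all $t>0$, where $A\ge1$ and $\beta\ge0$. If $u=\ln(2n^2)/(Am)\le1$, then $\lambda=\frac12u^{1/(2+\beta)}$ gives expected excess error at most
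$$30\,A\,H_U\,u^{(1+\beta)/(2+\beta)}.$$
The case $A=1$, $\beta=0$ requires only that $h^*$ be a Bayes classifier. We do not claim that the dependence on $H_U$ is optimal in these wider models.

### 4.3. Removing the Logarithm at Tolerance $\epsilon$

The factor $\log n$ above is the cost of starting with small weights. To avoid it, we guess one sign for each variable by a majority vote and give each guess weight 1. Then $B$ is just the number of unsound guesses. The sample is too small to make every guess right, but Lemma 2 bounds both the number of wrong guesses and the mass they leave uncovered. If there are too few compatible hypotheses for Lemma 2 to apply, we can list them all.

**Algorithm 3** Learning from Guessed Signs

```
Input: data sets U and L with |L| = 2m, parameters ε and γ
List the hypotheses compatible with U, stopping once more than 1/ε are found
if there are at most 1/ε of them then
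    Let h be one with the least empirical error on L
else
    Split L into halves L_1 and L_2
    for each variable v do
        Set σ_v = sign of the sum of the labels of the examples in L_1 containing v
        Create the rule ({v}, σ_v) with weight 1
    Set h = Aggregate(rules, weights, γ/2, L_2)
Output: h
```

**Theorem 4.** *Suppose $C_{U,\chi}(0)\subseteq C_{D,\chi}(\epsilon)$ and $m\ge10^4H(\epsilon)/(\epsilon\gamma^2)$. Under bounded noise, Algorithm 3 runs in polynomial time and outputs $h$ with $d(h,h^*)\le\epsilon/4$ with probability at least $9/10$.*

*Proof.* Write $H=H(\epsilon)$. By Lemma 1, $k\le H_U\le H$.

**Majority Votes:** For $\xi=\ell(x)h^*(x)$ we have
$$\mathbb E[e^{-\gamma\xi}\mid x]\le\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2,$$
where the last step follows from the power series. Hence, for any set $E$ of examples and $m'$ independent labeled examples, Markov's inequality gives
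$$\Pr\Big[\sum_{t:\,x_t\in E}\ell_th^*(x_t)\le0\Big]\le\exp\big(-m'\gamma^2D(E)/2\big).\tag{5}$$

**Few Compatible Hypotheses:** This case is the argument of Angluin and Laird (1988), which also proves (2). The list contains $h^*$. Apply (5) to the set on which a listed hypothesis disagrees with $h^*$. The probability that some listed hypothesis at distance more than $\epsilon/4$ does at least as well as $h^*$ on $L$ is at most $2^He^{-m\gamma^2\epsilon/4}\le1/10$.

**Bounding the Wrong Guesses:** In the other case $2^H\ge2^{H_U}>1/\epsilon$, so Lemma 2 applies. Put $a=m\gamma^2/2\ge8H/\epsilon$, and let $S$ be the set of indicators whose guessed sign is wrong. An indicator $v$ appears with probability at least $p_v$, so (5) gives $\Pr[v\in S]\le e^{-ap_v}$.

Let $J$ consist of the rules of the variables in $I\setminus S$. These rules are sound, and $B=n-|J|=k+|S|$. By Lemma 2,
$$\mathbb E[B]\le k+\sum_{v\in I}e^{-ap_v}\le21H.$$
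If $x\notin X_J$, then $\iota(x)\in S$. Since $pe^{-ap/2}\le2/(ea)$ for all $p\ge0$, Lemma 2 with $b=a/2$ gives
$$\Pr[x\notin X_J]\le\sum_{v\in I}p_ve^{-ap_v}\le\frac2{ea}\sum_{v\in I}e^{-ap_v/2}\le\frac{15H}a,$$
where the probability is over $L_1$ and $x$.

**Generalization Error:** Condition on $L_1$ and apply Lemma 4 with $\lambda=\gamma/2$. Since $\gamma(x)\ge\gamma$, the expected misclassified mass inside $X_J$ is at most $8B/(\gamma^2m)=4B/a$. Therefore
$$\mathbb E[d(h,h^*)]\le\frac{84H+15H}{a}\le\frac{200H}{\gamma^2m}\le\frac\epsilon{50}.$$
Markov's inequality gives the claim.

**Running Time:** Only the listing step needs an argument. A set $S'$ is the non-indicator set of a hypothesis compatible with $U$ exactly when no example of $U$ is a subset of $S'$. The family of such sets is closed under taking subsets. A depth-first search that adds variables in increasing order therefore lists it with polynomial delay. For each $S'$, the compatible hypotheses are exactly the assignments of signs to the components of $G\setminus S'$, and there is at least one. Listing up to $\lfloor1/\epsilon\rfloor+1$ hypotheses thus takes polynomial time. □

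The second branch never looks at $U$, and $k\le H(\epsilon)$ holds directly by the argument of Lemma 1. So whenever $H(\epsilon)\ge\log(1/\epsilon)$, the bound of Theorem 4 is attained with no unlabeled data at all. This is a reason to study tolerances $\eta\ll\epsilon$, as Theorems 2 and 3 do.

### 4.4. Proof of Theorem 1

*Proof.* **Constant Confidence:** Draw $U$ as in Lemma 1, and condition on $C_{U,\chi}(0)\subseteq C_{D,\chi}(\eta)$. This event fails with probability at most $\delta/2$.

If $\epsilon/\eta\le\log n$, run Algorithm 3 with $\eta$ in place of $\epsilon$, on $O(H(\eta)/(\eta\gamma^2))$ labels. Otherwise run Algorithm 2 with $\lambda=\gamma/2$, on $\lceil960H(\eta)\ln(2n^2)/(\epsilon\gamma^2)\rceil$ labels. By Theorem 4 in the first case, and by Theorem 3 and Markov's inequality in the second, the output is within distance $\epsilon/4$ of $h^*$ with probability at least $9/10$. Call such a run *good*. Neither algorithm takes $H(\eta)$ as input, and both guarantees hold for any larger sample.

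**Generalization Error:** Make $R=\lceil25\ln(2/\delta)\rceil$ runs on disjoint labeled samples, and let $h$ be their majority vote. By Hoeffding's inequality, at least $3R/4$ runs are good, except with probability $e^{-2R(0.15)^2}\le\delta/2$. In that event, wherever $h$ errs, at least $R/4$ good runs err. Hence
$$d(h,h^*)\le\frac{R\cdot\epsilon/4}{R/4}=\epsilon.$$

**Sample Complexity and Running Time:** Each of the $O(\log\frac1\delta)$ runs uses $O\big(\frac{H(\eta)}{\epsilon\gamma^2}\min\{\frac\epsilon\eta,\log n\}\big)$ labels. Since $H(\eta)\le n\log3$, the total time is polynomial in $n$, $1/\eta$, $1/\gamma$ and $\log(1/\delta)$. □
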